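# Assessing linearity when the inputs are dependent

Claude

*Autonomous unpublished manuscript*

**Summary**

The linear variation of a function is the variance of its best linear approximation. This paper determines when it can be estimated from a number of function values that does not grow with the dimension $d$, for inputs with a known but arbitrary joint distribution. For bounded functions, the cost for the hardest linear marginal of that distribution is polynomially equivalent to the smallest subgaussian constant of an approximation to the input vector. A class of distributions closed under marginals therefore has dimension-free cost if and only if it is uniformly approximable by subgaussian vectors. For functions with bounded fourth moment, accuracy $\epsilon$ takes $O(\epsilon^{-2})$ values when the inputs have a bounded subgaussian constant. The same holds, up to logarithms in $\epsilon$, for every log-concave distribution, and so on every convex body. By contrast, uniform inputs with any fixed degree of independence can require order $(d/\log d)^{1/2}$ values.

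## 1 Introduction

Before a function $f$ of many variables is replaced by a linear model, one would like to know how much of its variance that model can explain. Owen (2000) showed that this question is cheaper than fitting the model. For $d$ independent inputs, his bias corrected quasi-regression estimates the linear variation $\sigma_{\mathrm L}^2$ from order $d^{2/3}$ randomly sampled values. Later work found that $d^{1/2}$ is the right order under random sampling with known covariance. See Dicker (2014), Verzelen & Gassiat (2018) and Kong & Valiant (2018).

In a computer experiment the points can be chosen, and the dimension may drop out altogether. For independent signs or Gaussian inputs, correlated pairs of points give a cost that depends only on the accuracy (Matulef, O'Donnell, Rubinfeld & Servedio 2010, De, Mossel & Neeman 2019). Those methods rely on a noise operator that has the linear functions as an eigenspace. No such operator is at hand for inputs spread over a polytope, or for the uncorrelated but dependent basis functions of An & Owen (2001).

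This paper asks which input distributions allow linearity to be assessed at a cost free of $d$. It is a tractability question of the kind that Sloan & Woźniakowski (1998) answered for integration. For bounded functions, and classes of distributions closed under linear marginals, we give a necessary and sufficient condition: the input vector must be subgaussian, apart from a remainder that is small in each direction. Necessity holds against all randomized sequential methods, and sufficiency is attained by a design fixed in advance. All log-concave distributions meet the condition. Fixed-order moment and independence assumptions do not imply it.

The closest earlier work is in harmonic analysis. Answering a question of Bourgain & Lewko (2017) on Sidon systems, Pisier (2017, Theorems 1.7 and 1.10) split the kernel $x\cdot y$ of a $K$-subgaussian system into an integrable part and a small part. He did not consider estimation. But sampling pairs from his kernel would give accuracy $\epsilon$ for bounded $f$ at cost $O(K^4\epsilon^{-2}\log^2(K/\epsilon))$, so the tractability of exactly subgaussian inputs is implicit there. We borrow two of his tools, Gaussian domination and a lemma of Méla (1982), and use them in a design costing $O(K^2\log^2(2K)\,\epsilon^{-2})$. To our knowledge, that bound, the converse and the log-concave case are new.

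Section 2 gives the definitions and states the characterization. Section 3 presents the estimator, a quasi-regression on artificial predictors. Section 4 applies it to subgaussian and log-concave inputs. Section 5 proves the converse. Section 6 has two hard examples, and Section 7 has conclusions.

## 2 Examples, notation and main result

We begin with three settings where the inputs are dependent.

**Example 2.1 (Constraints)** *The design variables of a process must satisfy linear constraints, and $X$ is uniform on the feasible polytope. If the objective is nearly linear there, then linear programming is worth trying.*

**Example 2.2 (Risk factors)** *A portfolio depends on $d$ risk factors with uniform margins, joined by a Gaussian copula.*

**Example 2.3 (Response surfaces)** *The components of $X$ are orthonormal functions of some underlying variables. The linear variation is then the variance explained by a response surface in that basis.*

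### 2.1 Definitions

Let $X=(X^1,\dots,X^d)$ have a known distribution $\mu$ with finite nonsingular covariance. Affine changes of variable preserve linearity, so we always take $\mu$ to be *isotropic*: $E(X)=0$ and $E(XX^\top)=I$. The best linear approximation to $f$ then has slope $\beta=\beta(f)=E(f(X)X)$, and

$$\sigma_{\mathrm L}^2=|\beta|^2\le E(f(X)^2).$$

Here $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

A *method* evaluates $f$ at $n$ points and returns an estimate $\hat\sigma^2_{\mathrm L}$. It may use random numbers, and each point may depend on the earlier values of $f$. It has a *fixed design* if its points, though random, do not depend on $f$. Let $N(\mu,\epsilon)$ be the least $n\ge1$ for which some method has

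$$E|\hat\sigma_{\mathrm L}^2-\sigma_{\mathrm L}^2|\le\epsilon\quad\text{for all Borel } f:\mathbb R^d\to[-1,1].$$

Only function evaluations are counted.

For a nonzero subspace $V$ with orthogonal projection $\Pi_V$, the *marginal* $\mu_V$ is the distribution of $\Pi_VX$. It is isotropic on $V$. Put

$$N^*(\mu,\epsilon)=\max_V N(\mu_V,\epsilon).$$

Ordinary quasi-regression estimates $\beta$ by $n^{-1}\sum_i f(X_i)X_i$ with independent $X_i\sim\mu$. When $|f|\le 1$, each term has covariance at most $I$. The inner product of two independent such estimates is unbiased for $\sigma_{\mathrm L}^2$, with variance at most $2/n+d/n^2$. So, for every $\mu$ and $0<\epsilon\le1$,

$$N^*(\mu,\epsilon)\le C(\epsilon^{-2}+d^{1/2}\epsilon^{-1}).\tag{1}$$

### 2.2 Subgaussian approximation

A random vector $S$ is *$K$-subgaussian* if $E\exp(\theta\cdot S)\le\exp(K^2|\theta|^2/2)$ for all $\theta$. This forces $E(S)=0$. Remainders are measured one direction at a time, by

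$$\|R\|_w=\sup_{|\theta|=1}E|\theta\cdot R|.$$

Let $\kappa(\mu,\epsilon)$ be the infimum of the $K\ge1$ for which some Borel function $S=S(X)$ is $K$-subgaussian and has $\|X-S\|_w\le\epsilon$. Replacing $S$ by $E(\Pi_VS\mid\Pi_VX)$ and applying Jensen's inequality gives

$$\kappa(\mu_V,\epsilon)\le\kappa(\mu,\epsilon).\tag{2}$$

### 2.3 The characterization

**Theorem 2.1** *Let $\mu$ be isotropic, in any dimension, and let $0<\epsilon\le1$. Then*

$$N^*(\mu,\epsilon)\le C\epsilon^{-2}\kappa^2\log^2(2\kappa),\qquad\text{where }\kappa=\kappa(\mu,\epsilon/6),\tag{3}$$

*and this bound is attained by fixed designs. Conversely,*

$$\kappa(\mu,6\epsilon)\le C\epsilon^{-5}N^*(\mu,c\epsilon^3)^2.\tag{4}$$

Inequality (3) is proved in Section 4.1, and (4) in Section 5.2. The following consequence is immediate.

**Corollary 2.1** *Let $\mathcal M$ be a class of isotropic distributions, of arbitrary dimensions, that contains all marginals of its members. The following are equivalent:*

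1. *$\sup_{\mu\in\mathcal M}N(\mu,\epsilon)<\infty$ for every $\epsilon>0$;*
2. *$\sup_{\mu\in\mathcal M}\kappa(\mu,\epsilon)<\infty$ for every $\epsilon>0$.*

*If either supremum is bounded by a polynomial in $1/\epsilon$, then so is the other.*

Section 6.2 shows that the assumption on marginals cannot be dropped.

## 3 Quasi-regression on artificial predictors

Suppose that $X\sim\mu$ is coupled with $G\sim N(0,I_d)$, and let $K\ge1$. Put

$$S=K\,E(G\mid X),\qquad b=E(f(X)G).$$

Then $Kb=E(f(X)S)$, so $K^2|b|^2$ is close to $\sigma_{\mathrm L}^2$ when $S$ is close to $X$. This section estimates $K^2|b|^2$. Suitable couplings are given in Section 4.

### 3.1 The design

The signal $b$ has size $1/K$, while the nonlinear part of $E(f(X)\mid G)$ can have size $1$. The following version of Méla's lemma brings them to the same scale.

**Lemma 3.1** *There is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation $\Lambda$ with $1\le\Lambda\le C\log(2K)$, whose moments $c_k=\int\rho^k\,d\nu(\rho)$ satisfy $c_0=0$, $c_1=1$ and $|c_k|\le1/K$ for $k\ge2$.*

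Proof: Let $r$ be the least positive integer with $r2^{-r}\le1/K$. For polynomials $p$ of degree at most $r$, Bernstein's inequality gives $|p'(0)|\le2r\max_{|\rho|\le1/2}|p(\rho)|$. By the Hahn–Banach theorem, some $\nu$ with $\Lambda\le2r$ has $\int p\,d\nu=p'(0)$ for these polynomials. This settles the moments up to order $r$, and $c_1=1$ forces $\Lambda\ge1$. For $k>r$ we have $|c_k|\le2r2^{-k}\le1/K$. □

Take $n\ge(K\Lambda)^2$ and $m=\lceil n/(K\Lambda)^2\rceil$. Draw one $d\times m$ matrix $\Gamma$ of independent $N(0,1)$ entries. Then, independently for $i=1,\dots,2n$:

1. Draw independent $\theta_i$ uniform on the unit sphere of $\mathbb R^m$, $\rho_i\sim|\nu|/\Lambda$ and $Z_i\sim N(0,I_d)$.
2. Put $G_i=\rho_i\Gamma\theta_i+(1-\rho_i^2)^{1/2}Z_i$.
3. Draw $X_i$ from the distribution of $X$ given $G=G_i$.
4. Put $Y_i=\Lambda s_if(X_i)$, where $s_i=(d\nu/d|\nu|)(\rho_i)=\pm1$.

Each $G_i$ is standard Gaussian, so each $X_i$ has distribution $\mu$. The points are dependent because they share $\Gamma$. Now apply quasi-regression to each half of the data, with the $m$ predictors $\sqrt m\,\theta_i$:

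$$\tilde\ell_1=\frac{\sqrt m}{n}\sum_{i=1}^n\theta_iY_i,\qquad\tilde\ell_2=\frac{\sqrt m}{n}\sum_{i=n+1}^{2n}\theta_iY_i,\qquad\tilde\sigma^2=K^2\,\tilde\ell_1\cdot\tilde\ell_2.\tag{5}$$

### 3.2 Accuracy

**Theorem 3.1** *If $E(f(X)^4)\le1$, $K|b|\le2$ and $n\ge(K\Lambda)^2$, then*

$$E\big|\tilde\sigma^2-K^2|b|^2\big|\le26K\Lambda/\sqrt n.$$

Proof: Let $g(z)=E(f(X)\mid G=z)$ have Hermite expansion $\sum_kg_k$, with $g_k$ of degree $k$. Then $g_1(z)=b\cdot z$ and $\sum_k\|g_k\|_2^2\le1$. By Mehler's formula,

$$E(Y_i\mid\Gamma,\theta_i)=b\cdot\Gamma\theta_i+h(\Gamma\theta_i),\qquad h=\sum_{k\ge2}c_kg_k.$$

It follows that

$$\ell:=E(\tilde\ell_1\mid\Gamma)=\Gamma^\top b/\sqrt m+e,\qquad e=\sqrt m\,E_\theta\big(\theta\,h(\Gamma\theta)\big).$$

For unit vectors $\theta$ and $\theta'$, the vectors $\Gamma\theta$ and $\Gamma\theta'$ are standard Gaussian with cross covariance $(\theta\cdot\theta')I$. Taking $\theta$ and $\theta'$ independent and uniform,

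$$E|e|^2=m\sum_{k\ge2}c_k^2\|g_k\|_2^2\,E(\theta\cdot\theta')^{k+1}\le\frac{3}{mK^2}.$$

Here we used that odd moments of $\theta\cdot\theta'$ vanish, and that even moments of order four or more are at most $3/(m(m+2))$. Now $|\Gamma^\top b|^2$ is distributed as $|b|^2\chi^2_m$, and $|b|\le2/K$. Therefore

$$K^2E\big||\ell|^2-|b|^2\big|\le\frac{4\sqrt2+4\sqrt3+3}{\sqrt m}\le\frac{16}{\sqrt m},\qquad K^2E|\ell|^2\le(2+\sqrt3)^2\le14.\tag{6}$$

Given $\Gamma$, the pairs $(\theta_i,Y_i)$ are independent and identically distributed. Put $\Sigma=mE(\theta_1\theta_1^\top Y_1^2\mid\Gamma)$ and $q=E(Y_1^4\mid\Gamma)$, so that $E(q)\le\Lambda^4$. For a symmetric matrix $M$,

$$E_\theta(\theta^\top M\theta)^2=\frac{(\operatorname{tr}M)^2+2\operatorname{tr}(M^2)}{m(m+2)}.$$

The Cauchy–Schwarz inequality then gives

$$\operatorname{tr}(\Sigma M)\le q^{1/2}\big((\operatorname{tr}M)^2+2\operatorname{tr}(M^2)\big)^{1/2}.$$

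The choice $M=\ell\ell^\top$ yields $\ell^\top\Sigma\ell\le(3q)^{1/2}|\ell|^2$. The choice $M=\Sigma$, with $(\operatorname{tr}\Sigma)^2\le m\operatorname{tr}(\Sigma^2)$, yields $\operatorname{tr}(\Sigma^2)\le3mq$.

Given $\Gamma$, the vectors $\tilde\ell_1$ and $\tilde\ell_2$ are independent, with mean $\ell$ and covariance at most $\Sigma/n$. Hence

$$\operatorname{Var}(\tilde\ell_1\cdot\tilde\ell_2\mid\Gamma)\le\frac{2(3q)^{1/2}|\ell|^2}{n}+\frac{3mq}{n^2}.$$

Take square roots and then expectations, and use the second part of (6):

$$K^2E\big|\tilde\ell_1\cdot\tilde\ell_2-|\ell|^2\big|\le\frac{7K\Lambda}{\sqrt n}+\frac{2K^2\Lambda^2\sqrt m}{n}.$$

Adding the first part of (6) completes the proof, because $n/(K\Lambda)^2\le m\le2n/(K\Lambda)^2$. □

**Corollary 3.1** *Let $0<\epsilon\le1$. With at most $C\epsilon^{-2}K^2\log^2(2K)$ evaluations, the estimate (5) has $E|\tilde\sigma^2-\sigma_{\mathrm L}^2|\le\epsilon$ for every $f$ such that $E(f^4)\le1$ and $|E(f(X)(X-S))|\le\epsilon/6$.*

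Proof: We have $|\beta|\le1$ and $|Kb-\beta|\le\epsilon/6$. So $K|b|\le2$, and $K^2|b|^2$ is within $\epsilon/2$ of $|\beta|^2$. Take $n=\lceil(52K\Lambda/\epsilon)^2\rceil$. □

## 4 Tractable distributions

### 4.1 Subgaussian inputs

We use the following result of van Handel (2025, Corollary 1.2), which strengthens the comparison theorem of Talagrand (1987).

*There is a universal $C_0\ge1$ such that every $K$-subgaussian vector $S$ in $\mathbb R^d$ can be coupled with $G\sim N(0,I_d)$ so that $S=C_0K\,E(G\mid S)$.*

His hypothesis is that $S/K$ is centered, with $\Pr(|\theta\cdot S|>Kt)\le2e^{-t^2/2}$ for unit $\theta$. Our definition implies this.

**Theorem 4.1** *Let $\mu$ be isotropic and $K$-subgaussian, and let $0<\epsilon\le1$. A fixed design with at most $C\epsilon^{-2}K^2\log^2(2K)$ points estimates $\sigma_{\mathrm L}^2$ with mean absolute error at most $\epsilon$, for all $f$ with $E(f^4)\le1$.*

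Proof: Use this coupling with $S=X$, and apply Corollary 3.1 with $C_0K$ in place of $K$. □

Proof of (3): Choose a $2\kappa$-subgaussian $S=S(X)$ with $\|X-S\|_w\le\epsilon/6$. Couple $S$ with $G$ as above, and make $X$ and $G$ conditionally independent given $S$. Then $2C_0\kappa\,E(G\mid X)=S$. If $|f|\le1$, then $|E(f(X)(X-S))|\le\|X-S\|_w$. Corollary 3.1 gives the bound for $N(\mu,\epsilon)$, and (2) extends it to every marginal. □

### 4.2 Log-concave inputs

Convex bodies are not uniformly subgaussian. A simplex, for instance, has nearly exponential marginals. We instead use a Poincaré inequality,

$$\operatorname{Var}(\phi(X))\le C_P\,E|\nabla\phi(X)|^2\quad\text{for smooth }\phi.\tag{7}$$

Isotropy forces $C_P\ge1$.

The coupling comes from the proximal sampler of Lee, Shen & Tian (2021). Start with $X_0\sim\mu$. For $t=1,\dots,T$, draw a fresh $Z_t\sim N(0,I_d)$, put $U_t=X_{t-1}+C_P^{1/2}Z_t$, and draw $X_t$ from the distribution proportional to

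$$\exp\big(-|x-U_t|^2/(2C_P)\big)\,\mu(dx).\tag{8}$$

Then take $X=X_T$ and $G=T^{-1/2}\sum_tZ_t$. To sample $X$ given $G$, draw the $Z_t$ conditionally on their sum and run the chain.

**Lemma 4.1** *Under (7), this coupling has $X\sim\mu$, and $S=(C_PT)^{1/2}E(G\mid X)$ satisfies*

$$E\big(\theta\cdot(X-S)\big)^2\le4^{-T}|\theta|^2\quad\text{for all }\theta.$$

Proof: Distribution (8) is that of $X_{t-1}$ given $U_t$. So the chain is stationary, and $X_{t-1}$ and $X_t$ are independent and identically distributed given $U_t$. Its transition operator $Q$ is therefore self-adjoint and nonnegative on $L^2(\mu)$, with

$$\langle\phi,Q\phi\rangle=E\big(E(\phi(X_0)\mid U_1)^2\big).$$

On functions of mean zero, $Q$ has norm at most $1/2$. This is known (Chen, Chewi, Salim & Wibisono 2022, Klartag & Ordentlich 2024), and we recall the argument. Let $\phi$ be bounded with mean zero. For $s>0$, let $p_s$ be the density of $X_0+\sqrt sZ_1$, and let $\phi_s(y)=E(\phi(X_0)\mid X_0+\sqrt sZ_1=y)$. Both $p_s$ and $p_s\phi_s$ solve the heat equation, so

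$$\partial_s(p_s\phi_s^2)=\tfrac12\Delta(p_s\phi_s^2)-p_s|\nabla\phi_s|^2.$$

The convolution $p_s$ satisfies (7) with constant $C_P+s$. Thus $v(s)=\int p_s\phi_s^2$ has $v'(s)\le-v(s)/(C_P+s)$. Since $v(0+)\le E(\phi^2)$, we get $\langle\phi,Q\phi\rangle=v(C_P)\le E(\phi^2)/2$. Bounded functions are dense, so the norm bound follows.

Let $\iota(x)=x$. The pair $(X_t,U_t)$ is distributed like $(X_{t-1},U_t)$, so $E(U_t\mid X_t)=X_t$. Hence

$$C_P^{1/2}E(Z_t\mid X_t)=E(U_t-X_{t-1}\mid X_t)=(\iota-Q\iota)(X_t).$$

By the Markov property and reversibility,

$$C_P^{1/2}E(Z_t\mid X_T)=(Q^{T-t}\iota-Q^{T-t+1}\iota)(X_T).$$

The sum over $t$ telescopes to $S=X-(Q^T\iota)(X)$. Now apply the norm bound $T$ times to the function $\theta\cdot\iota$. □

The telescoping is in the spirit of the forward and backward martingale decomposition of Lyons & Zheng (1988). Eldan & Lehec (2014) gave a different comparison of log-concave and Gaussian vectors, for expected norms, with a factor logarithmic in $d$.

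Bizeul, Klartag & Lehec (2026, Theorem 1.1), building on a criterion of Song and Zhang, proved the Kannan–Lovász–Simonovits conjecture:

*Every isotropic log-concave distribution, in every dimension, satisfies (7) with $C_P$ at most a universal constant.*

**Theorem 4.2** *Let $\mu$ be isotropic and satisfy (7). Let $0<\epsilon\le1$ and $T=\lceil\log_2(6/\epsilon)\rceil$. A fixed design with at most*

$$C\epsilon^{-2}\,C_PT\log^2(2C_PT)$$

*points estimates $\sigma_{\mathrm L}^2$ with mean absolute error at most $\epsilon$, for all $f$ with $E(f^4)\le1$. In particular, as $\epsilon\to0$,*

$$O\big(\epsilon^{-2}\log(1/\epsilon)(\log\log(1/\epsilon))^2\big)$$

*points suffice, uniformly over all log-concave distributions in all dimensions.*

Proof: By Lemma 4.1 and the Cauchy–Schwarz inequality, $|E(f(X)(X-S))|\le2^{-T}\le\epsilon/6$. Apply Corollary 3.1 with $K=(C_PT)^{1/2}$. The last statement uses the universal bound on $C_P$. □

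In Example 2.1, every design point is feasible, and their number depends on neither the dimension nor the constraints.

### 4.3 The power of $\epsilon$

**Proposition 4.1** *Let $\mu$ be isotropic without atoms, and let $a=E|X^1|$. Then $N(\mu,\epsilon)\ge ca^4\epsilon^{-2}$ for $0<\epsilon\le a^2/64$.*

Proof: Let $s(x)=\pm1$ be the sign of $x^1$, and put $b_0=\beta(s)$, so that $a\le|b_0|\le1$. Partition $\mathbb R^d$ into finitely many cells of mass at most $\tau$, with $s$ constant on each. Give $f$ independent values $\pm1$ on the cells, with means $ts$. Then $E|\beta(f)-tb_0|^2\le\tau d$. For small $\tau$, a method with error $\epsilon$ therefore estimates $t^2|b_0|^2$ with mean error at most $2\epsilon$.

Compare $t=1/2$ with $t=1/2+\eta$, where $\eta=16\epsilon/a^2\le1/4$. The two targets differ by at least $16\epsilon$. By Markov's inequality, the method gives a test with both error probabilities at most $1/4$. Each evaluation contributes at most $C\eta^2$ to the Kullback–Leibler divergence, so Pinsker's inequality gives $n\ge c/\eta^2$. □

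Log-concave distributions have $a\ge c$, and $K$-subgaussian ones have $a\ge c/K^2$. So for distributions without atoms, Theorem 4.1 has the optimal order in $\epsilon$. For log-concave distributions, Theorem 4.2 is optimal up to its logarithms.

## 5 Necessity of subgaussian approximation

The proof of (4) has two parts. First, a pair of vector fields with small inner products but similar linear parts yields functions that no method can tell apart. Second, such a pair exists on some marginal whenever subgaussian approximation fails.

### 5.1 Indistinguishable functions

Gaussian fields with nearly equal covariances were used for query lower bounds by Aaronson & Ambainis (2018). We need a bound that does not depend on the size of the field.

**Lemma 5.1** *Let $\Sigma_+$ and $\Sigma_-$ be $J\times J$ covariance matrices, both at least $I$, whose entries differ by at most $\delta$. A randomized sequential procedure reads at most $n$ coordinates of $\Psi\sim N(0,\Sigma_\pm)$. The two distributions of its output are within $n^2\delta$ in total variation.*

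Proof: Condition on the procedure's random numbers. We may suppose that $n\le J$ and that it reads exactly $n$ distinct coordinates. The readings $y\in\mathbb R^n$ determine which coordinates were read. Let $M_\pm=M_\pm(y)$ be the corresponding principal submatrices.

Multiplying conditional densities shows that the density $p_\pm(y)$ of the readings is the $N(0,M_\pm(y))$ density at $y$. Under $p_+$, the successive standardized prediction errors are independent $N(0,1)$. Their sum of squares is $y^\top M_+^{-1}y$, which therefore has mean $n$.

We have $\|M_+-M_-\|\le n\delta$ and $M_\pm\ge I$. Hence $M_-\le(1+n\delta)M_+$ and $M_-^{-1}\le(1+n\delta)M_+^{-1}$. It follows that

$$\log\frac{p_+(y)}{p_-(y)}\le\frac{n^2\delta}{2}+\frac{n\delta}{2}\,y^\top M_+^{-1}y.$$

The total variation distance is $E_+\max(0,1-p_-/p_+)$. This is at most $E_+\max(0,\log(p_+/p_-))\le n^2\delta$. □

For $0<\gamma\le1$, define

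$$\lambda(\gamma)=\frac{\gamma}{64\log(48/\gamma)}.$$

**Lemma 5.2** *Let $u,v:\mathbb R^d\to\mathbb R^p$ be Borel, with $|u|\le1$, $|v|\le1$ and $|u(x)\cdot v(y)|\le\delta$ for all $x$ and $y$. Put $A=E(Xu(X)^\top)$ and $B=E(Xv(X)^\top)$. If $|\operatorname{tr}(A^\top\Pi_VB)|\ge\gamma$, where $0<\gamma\le1$, then*

$$N(\mu_V,\lambda(\gamma))^2\ge2\lambda(\gamma)/\delta.$$

Proof: Partition $V$ into finitely many cells of positive $\mu_V$ mass. Let $u_j$ and $v_j$ be the means of $u(X)$ and $v(X)$, given that $\Pi_VX$ is in cell $j$. These satisfy $|u_j|\le1$, $|v_j|\le1$ and $|u_i\cdot v_j|\le\delta$. Define $\bar A$ and $\bar B$ like $A$ and $B$, using $\mu_V$ and these step functions. A fine partition makes them arbitrarily close to $\Pi_VA$ and $\Pi_VB$. After changing the sign of $v$ if necessary, we may assume that $\operatorname{tr}(\bar A^\top\bar B)\ge3\gamma/4$.

Let $\xi\sim N(0,I_p)$ and $\zeta_j\sim N(0,1)$ all be independent. Define random step functions on $V$ by the cell values

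$$\Psi^\pm_j=\xi\cdot(u_j\pm v_j)/2+\zeta_j.$$

Their covariance matrices are at least $I$ and have diagonal entries at most $2$. The $ij$ entries differ by $(u_i\cdot v_j+u_j\cdot v_i)/2$, so Lemma 5.1 applies. The $\zeta_j$ contribute equally to the two expected linear variations, and so

$$E\sigma_{\mathrm L}^2(\Psi^+)-E\sigma_{\mathrm L}^2(\Psi^-)=\frac{\|\bar A+\bar B\|_F^2-\|\bar A-\bar B\|_F^2}{4}\ge\frac{3\gamma}4.$$

To make the functions bounded, let $[\Psi]$ be $\Psi$ clipped to $[-L,L]$, where $L^2=8\log(48/\gamma)$. In each cell,

$$E(\Psi_j-[\Psi_j])^2\le\int_0^\infty2s\,e^{-(L+s)^2/4}\,ds\le4e^{-L^2/4}.$$

Clipping changes the linear variation by at most $2\|\Psi\|_2\|\Psi-[\Psi]\|_2$, with norms taken in $L^2(\mu_V)$. The mean of this is at most $4\sqrt2\,e^{-L^2/8}\le\gamma/8$. So the functions $f^\pm=[\Psi^\pm]/L$ are bounded by $1$, and their expected linear variations differ by at least $\gamma/(2L^2)=4\lambda(\gamma)$.

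Take a method with $n$ evaluations and error at most $\lambda(\gamma)$. We may assume that its output lies in $[0,1]$. Its expected outputs on $f^+$ and $f^-$ differ by at least $2\lambda(\gamma)$. By Lemma 5.1, they differ by at most $n^2\delta$. □

### 5.2 Proof of the converse

Proof of (4): Set

$$R=1+\big(\pi\log(48/\epsilon^2)\big)^{1/2},\qquad\gamma=\frac{\epsilon^2}{12R},\qquad\lambda=\lambda(\gamma),\qquad K=\frac{N^*(\mu,\lambda)^2}{\lambda}.$$

Since $\lambda\ge c\epsilon^3$, it is enough to show that $\kappa(\mu,6\epsilon)\le2K/\epsilon^2$.

*Step 1: discarding negligible directions.* Choose a maximal orthonormal set $e_1,\dots,e_k$ with $E|e_i\cdot X|>\epsilon$ for each $i$. Let $Y$ be the projection of $X$ on their span, which we identify with $\mathbb R^k$. Maximality gives $\|X-Y\|_w\le\epsilon$, so we are done if $k=0$. Otherwise,

$$E|Y|\ge k^{-1/2}\sum_iE|e_i\cdot X|\ge\epsilon\sqrt k.\tag{9}$$

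Partition $\mathbb R^k$ into cells $\Omega_1,\dots,\Omega_J$ with $p_j=\Pr(Y\in\Omega_j)>0$. Take the partition so fine that the mean $\bar Y$ of $Y$ given its cell has $E|Y-\bar Y|\le\epsilon$. Put $z_j=E(Y1_{Y\in\Omega_j})$.

*Step 2: a dichotomy.* This is a duality argument of the type in Pisier (2017, Proposition 2.1). Let $G\sim N(0,I_k)$. Let $\mathcal C$ be the convex set of arrays $w=(w_j)$ with $w_j=E(h_j(G)G)$, where the $h_j$ are real Borel functions and $\sum_j|h_j|\le1$. Let $\mathcal F$ be the convex hull of the arrays $(s_j\theta)_{j\le J}$ with $s_j=\pm1$ and $|\theta|=1$. It is compact, so the minimax theorem gives

$$\inf_{w\in\mathcal C}\,\max_{|\theta|=1}\sum_j|\theta\cdot(z_j-Kw_j)|=\max_{F\in\mathcal F}\Big(\sum_jz_j\cdot F_j-K\,E\max_j|F_j\cdot G|\Big).\tag{10}$$

We show that a value below $\epsilon$ gives the desired approximation, and that any other value is impossible.

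*Step 3: the value is below $\epsilon$.* Take $w$ that makes the maximum on the left of (10) less than $\epsilon$, and put $q_j=E|h_j(G)|$. Call cell $j$ good if $q_j\le p_j/\epsilon^2$. Since $\sum_jq_j\le1$, the other cells have total probability at most $\epsilon^2$.

Let $S_0$ equal $Kw_j/p_j$ on each good cell, and $0$ elsewhere. For unit $\theta$, the good cells contribute at most $\epsilon$ to $E|\theta\cdot(\bar Y-S_0)|$, by the choice of $w$. The other cells contribute at most $\epsilon$, by the Cauchy–Schwarz inequality. So $\|\bar Y-S_0\|_w\le2\epsilon$, and hence $|E(S_0)|\le2\epsilon$. The centered vector $S=S_0-E(S_0)$ therefore has $\|X-S\|_w\le6\epsilon$.

For integers $r\ge1$, Hölder's inequality gives

$$E(\theta\cdot S_0)^{2r}\le K^{2r}\sum_{j\text{ good}}(q_j/p_j)^{2r-1}E\big(|h_j(G)|(\theta\cdot G)^{2r}\big)\le(K/\epsilon^2)^{2r}E(\theta\cdot G)^{2r}.$$

With $S_0'$ an independent copy of $S_0$, convexity gives

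$$Ee^{\theta\cdot S}\le E\cosh\big(\theta\cdot(S_0-S_0')\big)\le E\cosh(2\theta\cdot S_0)\le\exp\big((2K/\epsilon^2)^2|\theta|^2/2\big).$$

Thus $\kappa(\mu,6\epsilon)\le2K/\epsilon^2$.

*Step 4: the value is at least $\epsilon$.* Let $F$ attain the maximum on the right of (10), and write $F(y)=F_j$ on $\Omega_j$. Put $\alpha=\sum_jz_j\cdot F_j=E(Y\cdot F(Y))$. Isotropy gives $\alpha\le1$, so

$$\alpha\ge\epsilon,\qquad K\,E\max_j|F_j\cdot G|\le1.\tag{11}$$

Write $F(y)=\sum_at_as_a(y)\theta_a$ as a finite convex combination, with signs $s_a(y)$ and unit vectors $\theta_a$. Let $u(y)$ have entries $t_a^{1/2}s_a(y)$, and let $D$ have columns $t_a^{1/2}\theta_a$. Then $F=Du$, $|u|=1$ and $\|D\|_F=1$. The matrix $A=E(Yu(Y)^\top)$ has $\operatorname{tr}(DA^\top)=\alpha$, and $\|A\|_F\le1$ by Bessel's inequality.

We now build a partner $v$ for $u$. The idea is to turn each point $y$ into a Gaussian vector by a random symmetric matrix, so that (11) applies. Let $W=(H+H^\top)/\sqrt2$, where $H$ is $k\times k$ with independent $N(0,1)$ entries. The standard bound $E\|H\|\le2\sqrt k$ gives $E\|W\|\le3\sqrt k$. For $y\ne0$ and $\hat y=y/|y|$, we have $W\hat y\sim N(0,I+\hat y\hat y^\top)$. Define

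$$G_y=(I+\hat y\hat y^\top)^{-1}W\hat y.$$

This vector is Gaussian with covariance at most $I$, and $E(W\hat y\,G_y^\top)=I$.

Consider the seminorms $|D^\top g|$ and $K\max_j|F_j\cdot g|$. Each has mean at most $1$ at $g=G$. So each has Lipschitz constant at most $(\pi/2)^{1/2}$, and mean at most $1$ at $g=G_y$. By Gaussian concentration, each exceeds $R$ at $G_y$ with probability at most $\exp(-(R-1)^2/\pi)=\epsilon^2/48$. Let $\mathcal E_y$ be the event that neither does. Put

$$v_W(y)=R^{-1}D^\top G_y\,1_{\mathcal E_y},\qquad v_W(0)=0.$$

For every $W$, $x$ and $y$, we then have

$$|v_W(y)|\le1,\qquad|u(x)\cdot v_W(y)|\le1/K.\tag{12}$$

Fix $y\ne0$, and let $\Xi_y=(D^\top G_y)\cdot(A^\top W\hat y)$. Its mean is $\operatorname{tr}(DA^\top)=\alpha$. The two Gaussian factors have mean squared lengths at most $1$ and $2$. A centered Gaussian vector $g$ has $E|g|^4\le3(E|g|^2)^2$, so $E(\Xi_y^2)\le6$. Therefore

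$$E(\Xi_y1_{\mathcal E_y})\ge\alpha-(6\epsilon^2/24)^{1/2}\ge\epsilon/2.$$

Let $B_W=E_Y(Yv_W(Y)^\top)$. Then $\operatorname{tr}(A^\top WB_W)=R^{-1}E_Y(|Y|\,\Xi_Y1_{\mathcal E_Y})$. By (9),

$$E_W\operatorname{tr}(A^\top WB_W)\ge\frac{\epsilon^2\sqrt k}{2R}\ge2\gamma\,E\|W\|.$$

So we can fix $W\ne0$ with $\operatorname{tr}(A^\top WB_W)\ge2\gamma\|W\|$.

Finally, $W=\int_0^{\|W\|}(\Pi_s^+-\Pi_s^-)\,ds$, where $\Pi_s^+$ and $\Pi_s^-$ project on the eigenspaces with eigenvalues above $s$ and below $-s$. One of these projections $\Pi_V$ must have $|\operatorname{tr}(A^\top\Pi_VB_W)|\ge\gamma$. By (12), Lemma 5.2 applies to $Y$ with $\delta=1/K$. It gives

$$N^*(\mu,\lambda)^2\ge N(\mu_V,\lambda)^2\ge2\lambda K=2N^*(\mu,\lambda)^2.$$

This is a contradiction, because $N^*$ is positive and is finite by (1). □

## 6 Two hard examples

### 6.1 Limited independence

A moment calculation for quasi-regression involves only a few inputs at a time. The next result shows that information of this kind cannot give a dimension-free cost. For these inputs, no sequential method improves on the order $d^{1/2}$ in (1) by more than a factor $(\log d)^{1/2}$.

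**Theorem 6.1** *For each integer $s\ge2$ there is a $c_s>0$ with the following property. For infinitely many $d$, there is an isotropic $\mu$ on $\mathbb R^d$ under which any $2s$ coordinates are independent and uniform on $[-\sqrt3,\sqrt3]$, and*

$$N(\mu,1/10)\ge c_s(d/\log d)^{1/2}.$$

Proof: Let $q$ be a large power of $2$, and put $d=q-1$ and $M=q^s$. For $a\in\mathbb F_q^s$, define $x_a\in\{\pm1\}^d$ by

$$x_a^r=(-1)^{\operatorname{Tr}(a_1r+a_2r^3+\cdots+a_sr^{2s-1})},\qquad r\in\mathbb F_q\setminus\{0\}.$$

These vectors form a dual BCH code, and we use two standard facts about it (MacWilliams & Sloane 1977, Chapter 9). For uniform $a$, any $2s$ coordinates of $x_a$ are independent fair signs. For $a\ne a'$, the Carlitz–Uchiyama bound gives

$$|x_a\cdot x_{a'}|/d\le\delta:=\big((2s-2)\sqrt q+1\big)/d.$$

Let $X^r=x_a^rU^r$, with $a$ uniform and independent $U^r\sim U(0,\sqrt3)$. Given a field $(\Psi_a)$, let $f$ equal $\operatorname{sign}(\Psi_a)$ on the open orthant containing $x_a$, and $0$ elsewhere. Then

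$$\beta(f)=\frac{\sqrt3}{2M}\sum_ax_a\operatorname{sign}(\Psi_a).$$

Under hypothesis 0, let the $\Psi_a$ be independent $N(0,1)$. Then $E\sigma_{\mathrm L}^2=3d/(4M)$. Under hypothesis 1, let $\Psi_a=\xi\cdot x_a/\sqrt d$ with $\xi\sim N(0,I_d)$. Then $E(\xi\cdot\beta)=(3d/(2\pi))^{1/2}$, so $E\sigma_{\mathrm L}^2\ge3/(2\pi)$ by the Cauchy–Schwarz inequality. For large $q$ the two means differ by more than $0.45$. A method with error $1/10$ therefore separates the hypotheses by at least $1/4$ in total variation.

We bound this distance by a martingale argument like that of Aaronson & Ambainis (2018). Fix the method's random numbers, and suppose that it reads $n$ distinct $\Psi_a$. We may assume $n\delta\le1/4$, since otherwise the result holds.

Work under hypothesis 1. The covariance matrix of the values read has eigenvalues at least $3/4$. So conditioning on them changes each covariance among unread values by at most $4n\delta^2/3\le\delta$. Unread values thus have conditional variances in $[1-\delta,1]$, and conditional covariances at most $2\delta$ in size.

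Let $m_i(a)$ be the conditional mean of $\Psi_a$ after $i$ readings, frozen just before $\Psi_a$ itself is read. This is a martingale with conditionally Gaussian increments of variance at most $4\delta^2/(1-\delta)\le6\delta^2$. Hence $m_i(a)$ is $(6n)^{1/2}\delta$-subgaussian, and

$$E\max_am_i(a)^2\le Cn\delta^2\log M.$$

For $1-\delta\le v\le1$, the Kullback–Leibler divergence of $N(m,v)$ from $N(0,1)$ is at most $(m^2+\delta^2)/2$. By the chain rule, the divergence for all $n$ readings is at most $Cn^2\delta^2\log M$. Pinsker's inequality gives $n\ge c/(\delta\sqrt{\log M})$, as required. □

### 6.2 The role of marginals

**Proposition 6.1** *Let $s_1,\dots,s_p$ be independent fair signs, with $p\ge3$. Let $\mu$ be the distribution of $X=(s_is_j)_{i<j}$, so that $d=\binom p2$. Then $N(\mu,\epsilon)\le C\epsilon^{-4}$ for $0<\epsilon\le1$. However, $\kappa(\mu,1/2)\ge cd^{1/4}$, and $N^*(\mu,\epsilon_0)\ge cd^{1/8}$ for a universal $\epsilon_0>0$.*

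Proof: The function $F(s)=f(X)$ is even. Let $w_k$ be the sum of its squared Walsh coefficients of degree $k$, so that $\sigma_{\mathrm L}^2=w_2$. Sign vectors $s$ and $s'$ with coordinatewise correlation $\rho$ give

$$\psi(\rho)=E\big(F(s)F(s')\big)=\sum_{k\text{ even}}\rho^kw_k.$$

So $(\psi(\rho)-\psi(0))/\rho^2$ is within $\rho^2$ of $w_2$. Take $\rho^2=\epsilon/2$ and average over $C\epsilon^{-4}$ pairs, as in Matulef et al. (2010).

Now let $S$ be $K$-subgaussian with $\|X-S\|_w\le1/2$. Since $|X^r|=1$, we have $E(X^rS^r)\ge1/2$ for each $r$. The vector $X$ has length $\sqrt d$ and takes at most $2^p$ values $x$. Therefore

$$d/2\le E(X\cdot S)\le E\max_x\,x\cdot S\le K(2dp\log2)^{1/2}.$$

Hence $K\ge cd^{1/4}$. The bound on $N^*$ follows from (4) with $\epsilon=1/12$. □

Thus the variance due to all two-factor interactions is cheap to estimate, while the variance due to some subspace of them is not.

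## 7 Conclusions

For bounded functions, and classes of input distributions closed under marginals, linearity can be assessed at a cost free of the dimension exactly when the inputs are uniformly approximable by subgaussian vectors. Whenever a sequential method achieves such a cost on the class, the fixed design of Section 3 does too. On a convex body the cost is within logarithmic factors of the $\epsilon^{-2}$ familiar from Monte Carlo integration.

The bounds in Theorem 2.1 match only up to powers. At constant accuracies, they place $N^*$ between $\kappa^{1/2}$ and $\kappa^2\log^2(2\kappa)$. The inputs in Theorem 6.1 are $(3d)^{1/2}$-subgaussian, so the upper power cannot be reduced below $1$. We do not know the best powers, or whether the logarithms in Theorem 4.2 are needed.

All of these results count function evaluations and take $\mu$ as known. For a general subgaussian distribution, the coupling comes from an existence theorem and may be expensive to construct. For log-concave inputs it is explicit: each design point takes one draw from $\mu$ and $O(\log(1/\epsilon))$ draws from the strongly log-concave distributions (8).
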